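# The Exact Trade-off between Multiplier Updates and Iterations in Nonsmooth Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing methods keep their dual center fixed, primal-dual methods move it at every step, and double-loop methods move it occasionally. We determine what each move is worth. Suppose the optimality system of $\min_x f(x)+g(Ax)$ satisfies an error bound with constant $\kappa$. For every $1\le M\le\ln(1/\varepsilon)$, the best deterministic first-order method with $M$ dual centers needs
$$\Theta\big(\kappa M\varepsilon^{-1/(2M)}\big)$$
oracle calls to reach relative accuracy $\varepsilon$. Thus no smoothing or quadratic penalty method beats the worst-case rate $1/k^2$, while about $\log(1/\varepsilon)$ multiplier updates are necessary and sufficient for the optimal linear rate. With so few updates, the multipliers need not be stored. For separable $g$ and $x\in\mathbb R^p$, we obtain that linear rate while keeping only $\mathcal O(p\log(2\kappa)\log(1/\varepsilon))$ bits between passes over the data, with no further dependence on the number of constraints.

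## 1 Introduction

This paper concerns the composite convex problem
$$\min_{x\in\mathbb R^p}\ f(x)+g(Ax),\tag{1}$$
where $f$ and $g$ are proper, closed and convex, and $A\in\mathbb R^{n\times p}$. Constraints are included by taking $g$ to be an indicator function.

Most first-order methods for (1) smooth $g$ around a *dual center* $\dot y$, an estimate of the Lagrange multiplier. Nesterov's smoothing [16], quadratic penalty methods and ASGARD [22] never change this center. The Chambolle–Pock method [8] changes it at every iteration. Augmented Lagrangian methods lie in between. In particular, the double-loop method of Tran-Dinh, Alacaoglu, Fercoq and Cevher [21] changes it $\mathcal O(\log k)$ times in $k$ iterations.

The experiments in [21] show large gains over ASGARD. However, the rate proved there is the same $\mathcal O(1/k)$, and this is unavoidable, since a fixed center is already optimal for general convex problems [15, 22]. Any benefit must appear on better conditioned problems, where restarted primal-dual methods converge linearly [2, 11]. This raises three questions. Is it necessary to move the center? How often must it move? Must one pay for it by storing a vector of length $n$, which may be far larger than $p$?

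**Contributions:** We answer these questions under the standard error bound on the optimality system.

- (a) We give a double-loop method that uses $M$ centers and $\mathcal O(\kappa M\varepsilon^{-1/(2M)})$ oracle calls.
- (b) We prove a lower bound that matches (a) up to an absolute constant, simultaneously in $\kappa$, $M$ and $\varepsilon$. It covers all deterministic methods, with arbitrary centers, smoothing schedules and memory. Each multiplier update therefore adds exactly two to the best possible order of convergence.
- (c) We implement (a) without storing any dual vector. At the optimal linear rate, the retained state exceeds the size of the answer only by a factor $\mathcal O(\log(2\kappa))$. One consequence is a weakly polynomial method for decomposable submodular minimization whose state is nearly linear in the size of the ground set.

**Paper organization:** Section 2 fixes the assumptions and the oracle model. Section 3 states the algorithm and the results. Section 4 relates them to earlier work. Section 5 proves the theorems, and Section 6 proves the auxiliary statements.

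## 2 Mathematical tools and the oracle model

**Notation:** Norms are Euclidean unless indicated, $g^*$ is the conjugate of $g$, and $\mathrm{prox}_f(x):=\arg\min_u\{f(u)+\frac12\|u-x\|^2\}$. Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise. By rescaling the Lagrangian we assume $\|A\|\le1$. All methods start at the origin.

### 2.1 Primal-dual formulation

The optimality system of (1) is $0\in\mathcal G(z)$, where $z=(x,y)$ and
$$\mathcal G(x,y):=\big(\partial f(x)+A^\top y\big)\times\big(\partial g^*(y)-Ax\big).$$
This map is monotone. Its zeros are the saddle points of $f(x)+\langle Ax,y\rangle-g^*(y)$, and they form a closed convex product set $\mathcal Z^\star=\mathcal X^\star\times\mathcal Y^\star$.

**Assumption 2.1.** The set $\mathcal Z^\star$ is nonempty and $\mathrm{dist}(0,\mathcal Z^\star)\le D$. For some $\kappa\ge1$,
$$\mathrm{dist}(z,\mathcal Z^\star)\le\kappa\|\rho\|\qquad\text{whenever }\rho\in\mathcal G(z)\text{ and }\|z\|\le8D.\tag{2}$$

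Some finite $\kappa$ exists for every solvable piecewise linear-quadratic problem [17]. Examples are linear and quadratic programs, basis pursuit, least absolute deviations and support vector machines. For local versions in semidefinite programming, see [9, 13].

The next lemma gives explicit constants. We use it for both the lower bound and the application.

**Lemma 2.1.** *Let $f$ be $\mu$-strongly convex with $4\mu$-Lipschitz gradient, and let $\mathcal Z^\star=\{x^\star\}\times\mathcal Y^\star$ be nonempty. Suppose that, for some $\sigma\ge1$,*
$$\mathrm{dist}(y,\mathcal Y^\star)\le\frac{\sigma}{\mu}\|A^\top y+\nabla f(x^\star)\|\qquad\text{for all }y\in\mathrm{dom}\,g^*.\tag{3}$$
*Then the inequality in (2) holds for all $z$, with $\kappa=31\sigma^2/\mu$.*

### 2.2 Smoothing and dual centers

For $\beta>0$ and a center $\dot y$, define
$$g_\beta(v;\dot y):=\max_y\Big\{\langle v,y\rangle-g^*(y)-\tfrac\beta2\|y-\dot y\|^2\Big\},\qquad y_\beta(v;\dot y):=\mathrm{prox}_{g^*/\beta}(\dot y+v/\beta).$$
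The function $g_\beta(\cdot;\dot y)$ is convex, and its gradient $y_\beta(\cdot;\dot y)$ is $1/\beta$-Lipschitz. The optimality condition of the maximum shows that
$$y=y_\beta(Ax;\dot y),\quad \xi\in\partial f(x)+A^\top y\quad\Longrightarrow\quad\big(\xi,\ \beta(\dot y-y)\big)\in\mathcal G(x,y).\tag{4}$$

**Oracle model:** A *call* returns one of
$$\mathrm{prox}_{\lambda f}(x),\qquad Ax,\qquad A^\top y,\qquad y_\beta(Ax;\dot y).$$
A deterministic method knows $p,n,\kappa,D$. It chooses its calls and its output as arbitrary functions of the earlier answers. It *has $M$ centers* if $\dot y$ takes at most $M-1$ values other than the origin during a run. If $M$ is unrestricted, the fourth call gives full access to the proximal operator of $g^*$, and we recover the usual first-order model.

Let $\mathcal N(\kappa,M,\varepsilon)$ be the least number of calls with which such a method guarantees $\mathrm{dist}(\hat x,\mathcal X^\star)\le\varepsilon D$ on all problems satisfying Assumption 2.1, in all dimensions.

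### 2.3 The inner solver

Let $\psi$ be the sum of $f$ and an isotropic quadratic, and suppose it is $\nu$-strongly convex. Write $h:=g_\beta(A\,\cdot\,;\dot y)$. The routine $\mathrm{Solve}(\psi,\nu;\beta,\dot y;a,R)$ is FISTA [5] with room for rounding.

Set $m:=\lceil36/\sqrt{\beta\nu}\rceil$ and $\tilde x_{-1}=\tilde x_0:=a$. For $j=1,\dots,m$, put
$$w_j:=\tilde x_{j-1}+\tfrac{j-2}{j+1}(\tilde x_{j-1}-\tilde x_{j-2}),\qquad x_j:=\mathrm{prox}_{\beta\psi}\big(w_j-\beta\nabla h(w_j)\big),$$
and let $\tilde x_j$ be any point within $R/(16m^2)$ of $x_j$. Return $\tilde x_m$. Each iteration takes three calls.

**Lemma 2.2.** *Let $x^\sharp$ minimize $\psi+h$, and suppose $\|a-x^\sharp\|\le R$. Then $\|\tilde x_m-x^\sharp\|\le R/8$, and $\|\tilde x_j-a\|\le3R$ for all $j$.*

## 3 Main results: Centers versus iterations

### 3.1 The algorithm and its convergence guarantee

**Main idea:** An inexact proximal point step reduces the error by a factor $K$ at cost $\mathcal O(\kappa K)$. We lower this to $\mathcal O(\kappa\sqrt K)$ by moving the primal center repeatedly while the dual center stays fixed.

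- A homotopy phase decreases $\beta$ and keeps the primal regularization constant. It makes the primal iterate accurate.
- A polishing phase makes a subgradient small. By (2), this makes the next multiplier accurate too.

**Algorithm 1.**

*Initialization:* Given $\kappa$, $D$ and integers $M,\ell\ge1$, set $x^0:=0$, $\dot y^0:=0$, and
$$\gamma:=\frac1{64\kappa},\qquad\beta_i:=4^{1-i}\gamma,\qquad J:=\lceil\log_8(2/\beta_\ell)\rceil.$$

*For $s=0,\dots,M-1$:*

1. Set $d_s:=4^{-\ell s}D$, $\ \delta_i:=4^{1-i}d_s$, $\ R_j:=8^{-j}\delta_\ell/4$, and $a_0:=x^s$.
2. (Homotopy) For $i=1,\dots,\ell$, set
$$\psi_i:=f+\tfrac\gamma2\|\cdot-a_{i-1}\|^2,\qquad a_i:=\mathrm{Solve}\big(\psi_i,\gamma;\beta_i,\dot y^s;a_{i-1},\tfrac32\delta_i\big).$$
3. (Polishing) Set $\chi_0:=\psi_\ell$ and $b_0:=a_\ell$. For $j=1,\dots,J$, set
$$\chi_j:=\chi_{j-1}+\tfrac{4^j\gamma}2\|\cdot-b_{j-1}\|^2,\qquad b_j:=\mathrm{Solve}\big(\chi_j,4^j\gamma;\beta_\ell,\dot y^s;b_{j-1},R_{j-1}\big).$$
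4. (Multiplier update) Set $x^{s+1}:=b_J$ and $\dot y^{s+1}:=y_{\beta_\ell}(Ax^{s+1};\dot y^s)$.

**Theorem 3.1.** *Let Assumption 2.1 hold, let $\varepsilon\in(0,1)$ and $M\ge1$, and take $\ell:=\lceil\log_4(1/\varepsilon)/M\rceil$. Then Algorithm 1 has $M$ centers, makes $\mathcal O(\kappa M\varepsilon^{-1/(2M)})$ calls, and achieves*
$$\mathrm{dist}(x^M,\mathcal X^\star)\le\varepsilon D,\qquad\mathrm{dist}(\dot y^M,\mathcal Y^\star)\le\varepsilon D.$$

### 3.2 The matching lower bound

**Theorem 3.2.** *Let $\kappa\ge4\cdot10^5$, $\kappa_0:=\kappa/(4\cdot10^5)$ and $D>0$. For every deterministic method with $M$ centers and $N$ calls, there is a problem satisfying Assumption 2.1 on which its output obeys*
$$\mathrm{dist}(\hat x,\mathcal X^\star)\ge D\Big(200\max\Big\{1,\frac{N}{\kappa_0M}\Big\}\Big)^{-2M}.\tag{5}$$
*Moreover, for $\varepsilon\le1/e$,*
$$\mathcal N(\kappa,M,\varepsilon)=\begin{cases}\Theta\big(\kappa M\varepsilon^{-1/(2M)}\big)&\text{if }1\le M\le\ln(1/\varepsilon),\\[2pt] \Theta\big(\kappa\ln(1/\varepsilon)\big)&\text{if }M\ge\ln(1/\varepsilon).\end{cases}\tag{6}$$

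The problems used for (5) have a strongly convex quadratic objective and second-order cone constraints. The theorem has the following consequences.

- With a fixed center, the complexity is $\Theta(\kappa/\sqrt\varepsilon)$, against $\Theta(\kappa\log(1/\varepsilon))$ for multiplier methods. No homotopy, primal restart or extrapolation in $\beta$ closes this exponential gap.
- The complexity $\mathcal O(\kappa\log(1/\varepsilon))$ requires $\Omega(\log(1/\varepsilon))$ centers. Once $M\ge\ln(1/\varepsilon)$, more centers gain only a constant factor.
- The Euclidean version of Algorithm 2 in [21] has geometrically growing inner loops, so $M=\mathcal O(\log N)$. By (5), its worst-case error is at least $D\exp(-\mathcal O(\log^2N))$, with constants depending on its parameters. It has no uniform linear rate under (2).

### 3.3 Application to problems with many blocks

Suppose $g(Ax)=\sum_{i=1}^rg_i(A_ix)$. A *pass* reads the blocks $(A_i,g_i)$ one after another, in any order. During a pass, we allow exact arithmetic on $\mathcal O(1)$ scratch vectors of length $p$ or of the length of the current block. The *state* is everything kept from one pass to the next, and we measure it in bits. The same model describes a server whose $r$ clients remember nothing between rounds.

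**Theorem 3.3.** *Under the hypotheses of Theorem 3.1, Algorithm 1 can be run in $\mathcal O(\kappa M\varepsilon^{-1/(2M)})$ passes with a state of*
$$\mathcal O\big(p\,[M\log(2\kappa)+\log(1/\varepsilon)]\big)\ \text{bits}.$$
*Each pass uses $\mathcal O(M)$ matrix products and proximal evaluations per block. The final state determines $x^M$, and one more pass outputs $\dot y^M$.*

For $\varepsilon\le1/e$ and $M=\lceil\ln(1/\varepsilon)\rceil$, this gives $\mathcal O(\kappa\log(1/\varepsilon))$ passes and $\mathcal O(p\log(2\kappa)\log(1/\varepsilon))$ bits.

Any final state that determines the answer needs $\Omega(p\log(1/\varepsilon))$ bits. Indeed, take $f=0$, $A=I$, and $g$ the indicator of a point $b$ with $\|b\|\le D$. Then $\kappa=1$ and $x^\star=b$, so the possible outputs must form an $\varepsilon D$-net of the ball.

### 3.4 Better memory bounds for submodular minimization

Let $F=\sum_{i=1}^rF_i$, where each $F_i$ is an integer-valued submodular function on $p$ elements with $F_i(\emptyset)=0$ and $|F_i|\le W$. As usual for this problem [10], assume that we can project onto each base polytope $B(F_i)$.

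**Corollary 3.4.** *An exact minimizer of $F$ can be found in $\mathcal O(p\sqrt r\log(2prW))$ passes, with a state of $\mathcal O(p\log(2pr)\log(2prW))$ bits.*

The projection methods in [10] store one dual vector per summand. Standard cutting-plane methods store order $p^2$ numbers. Subgradient methods store order $p$ numbers, but their iteration bounds are polynomial in $W$.

## 4 Further discussion and comparison with earlier work

The classical comparison of penalty and multiplier methods [6, 18] counts outer iterations of specific schemes. Recent analyses of inexact augmented Lagrangian methods [7, 20] also count inner iterations, and give optimal or near-optimal bounds for general convex problems. Restarted primal-dual methods attain the optimal linear rate under error bounds [2, 11], but update the dual variable at every step.

The upper bound in Theorem 3.1 for $M\approx\log(1/\varepsilon)$ can also be obtained from the proximal method of multipliers [18] with an accelerated inner solver. We do not regard that case alone as new. We know of no earlier lower bound in terms of the number of centers, nor of the trade-off (6).

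| Method | Centers | Calls under (2) | Dual information kept |
|---|---|---|---|
| Best fixed-center method | $1$ | $\Theta(\kappa\varepsilon^{-1/2})$ | none |
| Best $M$-center method | $M\le\ln(1/\varepsilon)$ | $\Theta(\kappa M\varepsilon^{-1/(2M)})$ | $M$ rounded primal vectors suffice |
| Algorithm 1 | $\lceil\ln(1/\varepsilon)\rceil$ | $\mathcal O(\kappa\log(1/\varepsilon))$ | $\mathcal O(p\log(2\kappa)\log(1/\varepsilon))$ bits |
| Restarted primal-dual [2, 11] | one per iteration | $\mathcal O(\kappa\log(1/\varepsilon))$ | $n$ numbers |

Homotopy smoothing [24] converges linearly with a fixed center when the primal objective is sharp. This is consistent with (5), because our hard objectives grow only quadratically on the feasible set. Richardson extrapolation of quadratically smoothed solutions [4] also uses a fixed center, so (5) applies to it.

Several tools are borrowed.

- The double-loop structure, with inner lengths fixed in advance, follows [21].
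- The polishing phase is the recursive regularization of Allen-Zhu [1], in the logarithm-free form of Lan, Ouyang and Zhang [14].
- Lemma 2.2 is a variant of known error analyses of FISTA [19].
- Tridiagonal chains and adaptive rotations are classical in lower bounds [15].
- Representing a long iterate through short ones is used in semi-streaming algorithms [3], where entropy regularization gives a closed formula. Shrinking quantization grids go back to [23].

The new ingredient of the lower bound is a family of cones on which the fourth oracle reveals one coordinate per call until the center changes, although $\kappa$ does not depend on the length of the chain.

The results have limits. The lower bound is for deterministic methods, Euclidean smoothing, and dimension growing with $N$. It is an oracle bound, and does not bound the passes of arbitrary streaming algorithms. Algorithm 1 needs upper bounds on $\kappa$ and $D$. Its constants are not optimized, and we report no experiments.

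## 5 Complexity analysis: The proofs of Theorems 3.1–3.3

### 5.1 The proof of Theorem 3.1: Upper bound

We show by induction that
$$\mathrm{dist}(x^s,\mathcal X^\star)\le d_s,\qquad\mathrm{dist}(\dot y^s,\mathcal Y^\star)\le d_s,\qquad\max\{\|x^s\|,\|\dot y^s\|\}\le4\sum_{t<s}d_t.\tag{7}$$
This holds for $s=0$. Assume it for $s$, and write $d=d_s$ and $\dot y=\dot y^s$. Since $\sum_td_t\le4D/3$, the bound (2) applies to every $(x,y)$ with $\|x-x^s\|\le4d$ and $\|y-\dot y\|\le4d$.

**Homotopy phase.** We claim that, for $i=1,\dots,\ell$,
$$\mathrm{dist}(a_i,\mathcal X^\star)\le\delta_i/4,\qquad\|a_i-a_{i-1}\|\le\tfrac{27}{16}\delta_i.\tag{8}$$
The second inequality, summed over $i$, keeps every $a_i$ within $9d/4$ of $x^s$.

Assume (8) for smaller indices, and abbreviate $a=a_{i-1}$, $\delta=\delta_i$ and $\beta=\beta_i$. Then $\mathrm{dist}(a,\mathcal X^\star)\le\delta\le d$ and $\beta d=\gamma\delta$. Let $x^+$ be the exact solution of the $i$-th subproblem, and put
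$$y^+:=y_\beta(Ax^+;\dot y),\qquad P:=\|x^+-a\|,\qquad Q:=\|y^+-\dot y\|.$$
By (4), the vector $\rho^+:=(\gamma(a-x^+),\beta(\dot y-y^+))$ belongs to $\mathcal G(x^+,y^+)$. Monotonicity gives, for all $(x^\star,y^\star)\in\mathcal Z^\star$,
$$\gamma\langle a-x^+,x^+-x^\star\rangle+\beta\langle\dot y-y^+,y^+-y^\star\rangle\ge0.\tag{9}$$

First take $x^\star$ and $y^\star$ to be the projections of $a$ and $\dot y$ onto the solution sets. This yields
$$\gamma(P^2-P\delta)+\beta(Q^2-Qd)\le0.$$
The two brackets are at least $-\delta^2/4$ and $-d^2/4$, respectively. Hence each is at most $\delta d/4$, and $P,Q\le5d/4$. We may therefore apply (2), which gives
$$\Delta:=\mathrm{dist}\big((x^+,y^+),\mathcal Z^\star\big)\le\kappa(\gamma P+\beta Q)\le\tfrac1{64}\big(P+\tfrac54\delta\big).$$

Next use (9) with the same $x^\star$, but with $y^\star$ the projection of $y^+$. This is allowed because $\mathcal Z^\star$ is a product. We obtain $\gamma(P^2-P\delta)\le\beta Q\Delta$, so
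$$P^2-P\delta\le\tfrac{5\delta}{256}\big(P+\tfrac54\delta\big).$$
If $P>3\delta/2$, the left side exceeds $P^2/3$ and the right side is below $P^2/32$. Thus $P\le3\delta/2$, and consequently $\Delta\le\delta/16$. Lemma 2.2 now gives $\|a_i-x^+\|\le3\delta/16$, which proves (8).

**Polishing phase.** Keep the preceding notation for $i=\ell$. Let $v_j$ minimize $\chi_j+g_\beta(A\,\cdot\,;\dot y)$. Then $v_0=x^+$ and $\|b_0-v_0\|\le R_0$.

The point $v_j$ is the image of $b_{j-1}$ under a proximal map that fixes $v_{j-1}$. Firm nonexpansiveness gives
$$\|v_j-b_{j-1}\|^2+\|v_j-v_{j-1}\|^2\le\|b_{j-1}-v_{j-1}\|^2.$$
By induction and Lemma 2.2, both distances on the left are at most $R_{j-1}$, and $\|b_j-v_j\|\le R_j$. Summing geometric series, we get
$$\|v_J-b_{j-1}\|\le\tfrac87R_{j-1},\qquad\|v_J-v_0\|\le\tfrac87R_0=\tfrac27\delta.\tag{10}$$

Define $y':=y_\beta(Av_J;\dot y)$ and
$$\xi_0:=\gamma(a-v_0),\qquad\xi:=\gamma(a-v_J)+\sum_{j=1}^J4^j\gamma(b_{j-1}-v_J).$$
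By (4), $\rho':=(\xi,\beta(\dot y-y'))\in\mathcal G(v_J,y')$. By (10),
$$\|\xi-\xi_0\|\le\tfrac27\gamma\delta\Big(1+\sum_{j\ge1}4^j8^{1-j}\Big)=\tfrac{18}7\gamma\delta.$$
Monotonicity between $\rho'$ and $\rho^+$ gives
$$\beta\|y'-y^+\|^2\le\langle\xi-\xi_0,v_J-v_0\rangle\le\gamma\delta^2\le\beta d^2.$$
Hence $\|y'-\dot y\|\le9d/4$ and $\|\rho'\|\le(\frac32+\frac{18}7+\frac94)\gamma\delta\le8\gamma\delta$. Also $\|v_J-x^s\|\le3d$, so (2) yields
$$\mathrm{dist}\big((v_J,y'),\mathcal Z^\star\big)\le\delta/8.$$

The choice of $J$ gives $\|x^{s+1}-v_J\|\le R_J\le\beta\delta/8$, and therefore $\|\dot y^{s+1}-y'\|\le\delta/8$. Both new distances to the solution sets are at most $\delta/4=d_{s+1}$. Each variable has moved by at most $3d$. This proves (7) for $s+1$.

**Counting calls.** One outer iteration contains
$$\sum_{i=1}^\ell\big\lceil36\cdot2^{i-1}/\gamma\big\rceil+\sum_{j=1}^J\big\lceil36\cdot2^{\ell-1-j}/\gamma\big\rceil=\mathcal O(\kappa2^\ell)$$
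inner iterations, since $J=\mathcal O(\ell+\log(2\kappa))$. Finally, $d_M\le\varepsilon D$ and $2^\ell\le2\varepsilon^{-1/(2M)}$. The centers used are $\dot y^0,\dots,\dot y^{M-1}$. ∎

### 5.2 The proof of Theorem 3.2: Lower bound

Set
$$\mu:=1/\kappa_0,\qquad q:=\lceil\max\{\kappa_0,N/M\}\rceil,\qquad\theta:=(\kappa_0/q)^2\le1,\qquad\alpha_0:=D/223.$$

#### 5.2.a A family of problems

The primal variable consists of $S$ *segments* $x_1,\dots,x_S$. Each lies in $\mathbb R^{3q+1}$, with basis $e_0,\dots,e_{3q}$. The segments are partitioned into *groups* of consecutive indices. Put $\theta_s:=\theta$ if $s$ is the first segment of its group, and $\theta_s:=1$ otherwise. Both $S$ and the partition will be chosen in response to the method.

Define the unit vectors
$$u^{\rm in}:=\frac1{\sqrt q}\sum_{j=1}^qe_j,\qquad u^{\rm out}:=\frac1{\sqrt q}\sum_{j=2q+1}^{3q}e_j,\qquad\bar u:=\frac1{\sqrt{3q}}\sum_{j=1}^{3q}e_j.$$
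Let $\zeta_s$ equal $e_0+\theta_su^{\rm in}$ in segment $s$, equal $-u^{\rm out}$ in segment $s-1$ when $s>1$, and vanish elsewhere. The objective is
$$f_0(x):=\frac\mu2\Big(\|x\|^2+\big(\langle\zeta_1,x\rangle-\alpha_0/\sqrt3\big)^2+\sum_{s=2}^S\langle\zeta_s,x\rangle^2\Big).$$
The $\zeta_s$ have disjoint supports and $\|\zeta_s\|^2\le3$. Hence $\mu I\preceq\nabla^2f_0\preceq4\mu I$.

Let $B_1$ be one eighth of the Laplacian of the path on $e_1,\dots,e_{3q}$. Its eigenvalues are $\frac12\sin^2(\pi j/(6q))$ for $0\le j<3q$, so the positive ones are at least $1/(18q^2)$. Put
$$H:=\mathrm{diag}\big(\mu^2,\ B_1(I-B_1)^{-1}\big),\qquad B:=I-(I+H)^{-1}=\mathrm{diag}\Big(\frac{\mu^2}{1+\mu^2},\ B_1\Big).$$
Then $B$ is tridiagonal and $\ker H=\mathbb R\bar u$. The pseudoinverse $H^\dagger$ satisfies $H^\dagger e_0=\kappa_0^2e_0$, and has norm at most $18q^2$ on $e_0^\perp$.

Let $A_0x:=(x,0)$, with one extra scalar coordinate for each group $G$. Let $g_0$ be the indicator of the product of the cones
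$$C_G:=\Big\{(u,t):\Big(\sum_{s\in G}\langle u_s,Hu_s\rangle\Big)^{1/2}\le t\Big\}.$$
Write dual vectors as $y=(w,\tau)$. The conjugate $g_0^*$ is the indicator of the product of the polar cones
$$C_G^\circ=\big\{(w,\tau):\ w_s\perp\bar u\text{ for }s\in G,\ \ \tau\le-\varphi_G(w)\big\},\qquad\varphi_G(w):=\Big(\sum_{s\in G}\langle w_s,H^\dagger w_s\rangle\Big)^{1/2}.$$

#### 5.2.b The solution and the error bound

The feasible points are those with $x_s=\alpha_s\bar u$ for scalars $\alpha_1,\dots,\alpha_S$. Put $c_s:=\alpha_{s-1}-\theta_s\alpha_s$ and $c_{S+1}:=0$. On the feasible set, $f_0=\frac\mu2\sum_s(\alpha_s^2+c_s^2/3)$. The minimizer $x^\star$ therefore satisfies
$$3\alpha_s-\theta_sc_s+c_{s+1}=0.\tag{11}$$
If $c_{s+1}=k\alpha_s$ with $k\in[0,1]$, then (11) gives $\alpha_s=\theta_s\alpha_{s-1}/(3+k+\theta_s^2)$. Backward induction from $s=S$ thus shows that
$$\frac{\theta_s}5\alpha_{s-1}\le\alpha_s\le\frac{\theta_s}3\alpha_{s-1},\qquad\frac23\alpha_{s-1}\le c_s\le\alpha_{s-1}.\tag{12}$$
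In particular, $c_{s+1}\le\alpha_s\le\theta_sc_s/2$.

Let $w^\star:=-\nabla f_0(x^\star)$ and $\pi_s:=\mu c_s/\sqrt3$. Then
$$w_s^\star=\pi_s(e_0+\omega_s),\qquad\omega_s:=\theta_su^{\rm in}-\frac{\sqrt3\,\alpha_s}{c_s}\bar u-\frac{c_{s+1}}{c_s}u^{\rm out},\qquad\|\omega_s\|\le3\theta_s.$$
By (11), $w_s^\star\perp\bar u$. The optimality conditions now give
$$\mathcal Y^\star=\{(w^\star,\tau):\ \tau_G\le-\varphi_G(w^\star)\text{ for every }G\}.$$

Consider a group $G$ with first segment $s_0$. By (12), $\sum_{s>s_0}c_s\le\frac32\alpha_{s_0}\le\theta c_{s_0}$. Hence $\sum_{s\in G}\theta_s\pi_s\le2\theta\pi_{s_0}$. Since $\kappa_0^2=q^2\theta\le q^2\theta_s$,
$$\sum_{s\in G}\|H^\dagger w_s^\star\|\le\sum_{s\in G}\pi_s(\kappa_0^2+54q^2\theta_s)\le55q^2\sum_{s\in G}\theta_s\pi_s\le110\kappa_0^2\pi_{s_0}.$$
The coordinate $e_0$ of segment $s_0$ alone gives $\varphi_G(w^\star)\ge\kappa_0\pi_{s_0}$. Therefore
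$$\|\nabla\varphi_G(w^\star)\|\le110\kappa_0.$$
This is the purpose of $e_0$: it makes the slope independent of $q$.

For $(w,\tau)\in\mathrm{dom}\,g_0^*$, convexity of $\varphi_G$ gives
$$\tau_G\le-\varphi_G(w)\le-\varphi_G(w^\star)+110\kappa_0\|w_G-w_G^\star\|.$$
It follows that $\mathrm{dist}((w,\tau),\mathcal Y^\star)\le111\kappa_0\|w-w^\star\|$. This is (3) with $\sigma=111$. By Lemma 2.1, the error bound holds globally with constant $31\cdot111^2\kappa_0\le\kappa$.

Finally, (12) gives $\|x^\star\|\le\alpha_0$ and $\|w^\star\|^2\le\frac{10}3\mu^2\sum_sc_s^2\le4\mu^2\alpha_0^2$. Applying (3) at $y=0$, we get $\mathrm{dist}(0,\mathcal Z^\star)\le223\alpha_0=D$. Every member of the family therefore satisfies Assumption 2.1.

#### 5.2.c What one call reveals

We record three facts.

**(F1)** Since the $\zeta_s$ are orthogonal,
$$\mathrm{prox}_{\lambda f_0}(x)=\frac x{1+\lambda\mu}+\sum_s\lambda_s\zeta_s.$$
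For fixed $\lambda$, the coefficient $\lambda_s$ depends only on $\zeta_s$ and $\langle\zeta_s,x\rangle$, and on $\alpha_0$ if $s=1$. For $s>1$, it vanishes when $\langle\zeta_s,x\rangle=0$.

**(F2)** On a group $G$, the vector $y_\beta(A_0x;\dot y)$ is the projection of $\dot y_G+(x_G,0)/\beta$ onto $C_G^\circ$. It vanishes if $x_G$ and $\dot y_G$ do.

**(F3)** If $\dot y_G=0$, this projection is
$$w_s=\frac1\beta Bx_s\quad(s\in G),\qquad\tau_G=-\frac1\beta\Big(\sum_{s\in G}\|H^{1/2}(I-B)x_s\|^2\Big)^{1/2}.$$
Indeed, projecting $(x_G,0)$ onto $C_G$ amounts to minimizing $\sum_s(\|u_s-x_s\|^2+\langle u_s,Hu_s\rangle)$. The minimizer is $u_s=(I-B)x_s$, and Moreau's decomposition gives the formula. Segments with $x_s=0$ contribute nothing, so appending such segments to $G$ does not change the answer.

#### 5.2.d The adversary

Take $p=n=2M(3q+2)+N+1$. The final problem will be
$$f(x):=f_0(U^\top x)+\tfrac12\|x-UU^\top x\|^2,\qquad g(v):=g_0(V^\top v),\qquad A:=VA_0U^\top,$$
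where $U$ and $V$ have orthonormal columns. The added primal directions have error bound constant one, and $g^*$ is infinite outside the range of $V$. Hence Assumption 2.1 is preserved. Moreover,
$$\mathrm{prox}_{\lambda f}(x)=U\mathrm{prox}_{\lambda f_0}(U^\top x)+\frac{x-UU^\top x}{1+\lambda},$$
and the fourth oracle returns $V$ times the answer of the original problem at $(U^\top x,V^\top\dot y)$.

We choose the columns gradually. To *reveal* a coordinate of a segment means to fix its columns in $U$ and $V$. Each new column is orthogonal to the earlier columns and to all vectors submitted so far in its space, including those of the current call. The column for $\tau_G$ is fixed in the same way when $G$ is opened. Thus the arguments of a call vanish on every coordinate that was not revealed before that call.

The adversary keeps a position $(s,i)$ with $q\le i\le2q$. This means that all segments before $s$, and the coordinates $e_0,\dots,e_i$ of segment $s$, are revealed. At the first call it opens a group and moves to $(1,q)$. At each later call it applies the first applicable rule:

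1. If the call uses a nonzero center not used before, close the current group and move to $(s+1,q)$. Segment $s+1$ opens a new group.
2. If $i=2q$, move to $(s+1,q)$. Segment $s+1$ joins the current group.
3. Otherwise move to $(s,i+1)$.

We check that each answer is determined by the choices made so far and is supported on revealed coordinates. This is immediate for $A$ and $A^\top$. For $\mathrm{prox}_f$, it follows from (F1), because the argument vanishes on the last third of segment $s$ and on all later segments.

For the fourth oracle, closed groups are completely specified and revealed, and later groups contribute zero by (F2). Every center used so far first appeared no later than the call that opened the current group. It therefore vanishes on that group. By (F3), the answer there extends the support by at most one coordinate and does not depend on later segments.

After $N$ calls, let $S$ be the current segment. Choose all remaining columns orthogonal to the submitted vectors and, in the primal space, to the output $\hat x$. By the preceding check, all the answers given are those of this final problem.

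Rule 1 is used at most $M-1$ times, so there are at most $M$ groups. Each use of rule 2 follows $q$ uses of rule 3 in the same segment, so rule 2 is used at most $N/q\le M$ times. Thus $S\le2M$, and the chosen dimensions suffice.

The vector $U^\top\hat x$ vanishes on the last third of segment $S$. By (12),
$$\mathrm{dist}(\hat x,\mathcal X^\star)\ge\frac{\alpha_S}{\sqrt3}\ge\frac{\alpha_0}{\sqrt3}\,5^{-2M}\theta^M\ge\frac D{400}\Big(\frac{\kappa_0}{5q}\Big)^{2M}.$$
Since $q\le2\max\{\kappa_0,N/M\}$ and $400\le20^{2M}$, this proves (5).

#### 5.2.e The proof of (6)

We first recall the classical bound for unrestricted $M$ [15]. On $\mathbb R^{2N}$, take $f_0=0$ and $A_0=\frac12(I-\varrho T)$, where $T$ is the forward shift and $\varrho=1-2/\kappa$. Let $g_0$ be the indicator of a multiple $b$ of the first basis vector, scaled so that $\|A_0^{-1}b\|=D$.

Then $\|A_0\|\le1$ and $\|A_0^{-1}\|\le\kappa$, so Assumption 2.1 holds. The solution is proportional to $(1,\varrho,\varrho^2,\dots)$. Each call extends the support by at most one coordinate. The same choice of $U$ and $V$ therefore hides the last $N$ coordinates, and the error is at least $D\varrho^N/\sqrt2\ge De^{-3N/\kappa}/\sqrt2$. For $\varepsilon\le1/e$ and every $M$, this gives
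$$\mathcal N(\kappa,M,\varepsilon)\ge\tfrac15\kappa\ln(1/\varepsilon).\tag{13}$$

Now let $M\le\ln(1/\varepsilon)$. If $\varepsilon^{-1/(2M)}>200$, then (5) forces $N\ge\kappa_0M\varepsilon^{-1/(2M)}/200$. Otherwise (13) gives $N\ge\kappa M\varepsilon^{-1/(2M)}/1000$. Theorem 3.1 supplies the matching upper bound.

For $M\ge\ln(1/\varepsilon)$, combine (13) with Theorem 3.1 applied with $\lceil\ln(1/\varepsilon)\rceil$ centers. ∎

### 5.3 The proof of Theorem 3.3: No dual storage

Because $g$ is separable, block $i$ of the center satisfies
$$\dot y_i^0=0,\qquad\dot y_i^{t+1}=\mathrm{prox}_{g_i^*/\beta_\ell}\big(\dot y_i^t+A_ix^{t+1}/\beta_\ell\big).$$
It can thus be recomputed from $x^1,\dots,x^s$ when the block arrives. To evaluate the smoothed gradient at $w$, recompute $\dot y_i^s$, add
$$A_i^\top\mathrm{prox}_{g_i^*/\beta}(\dot y_i^s+A_iw/\beta)$$
to an accumulator in $\mathbb R^p$, and discard the block. Each inner iteration therefore takes one pass.

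It remains to encode the primal vectors. Put $\Lambda:=\kappa4^\ell$. In outer iteration $s$, every use of Solve has $R\ge\beta_\ell\delta_\ell/8$ and $m=\mathcal O(\kappa2^\ell)$. Hence errors of size $\eta_s:=c\,d_s\Lambda^{-3}$ are allowed throughout, for an absolute constant $c>0$. Round every inner iterate to the lattice
$$x^s+(\eta_s/\sqrt p)\,\mathbb Z^p.$$
The rounding error is at most $\eta_s/2$, so Theorem 3.1 applies. Each center is defined exactly by the stored, rounded vectors, so no further error accumulates in the dual.

By (8), (10) and Lemma 2.2, every inner iterate lies within $8d_s$ of $x^s$. Its lattice coordinates form an integer vector $k$ with $\|k\|=\mathcal O(\sqrt p\,\Lambda^3)$. A self-delimiting code stores $k$ in $\mathcal O(\sum_j\log(2+|k_j|))$ bits. By concavity of the logarithm, this is $\mathcal O(p\log\Lambda)$.

The state consists of:

- one such vector for each completed increment $x^{t+1}-x^t$;
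- the two latest inner iterates;
- the center of the quadratic in $\psi_i$ or $\chi_j$;
- the loop counters.

For $\chi_j$, that center is determined by an integer combination of lattice vectors with weights $1,4,\dots,4^j$. Since $4^J=\mathcal O(\Lambda)$, it also takes $\mathcal O(p\log\Lambda)$ bits. The total is $\mathcal O(Mp\log\Lambda)$, and $M\ell\le M+\log_4(1/\varepsilon)$ gives the stated bound. ∎

## 6 Appendix: The proofs of technical results

### 6.1 The proof of Lemma 2.1

Let $\rho\in\mathcal G(x,y)$, $P:=\|x-x^\star\|$ and $Q:=\mathrm{dist}(y,\mathcal Y^\star)$. By (3) and the Lipschitz continuity of $\nabla f$,
$$Q\le\frac\sigma\mu\big(\|\rho\|+4\mu P\big).$$
Comparing with the nearest saddle point, and using strong convexity of $f$ and monotonicity of $\partial g^*$, we get $\mu P^2\le\|\rho\|(P+Q)$. Hence
$$(\mu P)^2\le(1+4\sigma)\|\rho\|\,\mu P+\sigma\|\rho\|^2.$$
This implies $\mu P\le6\sigma\|\rho\|$, and then $\mu Q\le25\sigma^2\|\rho\|$. Adding the two bounds proves the claim. ∎

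### 6.2 The proof of Lemma 2.2

Write $\Phi:=\psi+h$, $\eta:=R/(16m^2)$, $t_j:=(j+1)/2$ and $x_0:=a$. Define
$$u_j:=t_jx_j-(t_j-1)x_{j-1}-x^\sharp,\qquad E_j:=2\beta t_j^2\big(\Phi(x_j)-\Phi(x^\sharp)\big)+\|u_j\|^2.$$
The proximal gradient inequality [5] states that, for all $x$,
$$\Phi(x_j)\le\Phi(x)+\tfrac1{2\beta}\big(\|w_j-x\|^2-\|x_j-x\|^2\big).$$
Taking $j=1$ and $x=x^\sharp$ gives $E_1\le R^2$.

For $j\ge2$, we have $w_j=x_{j-1}+\frac{t_{j-1}-1}{t_j}(x_{j-1}-x_{j-2})+\epsilon_j$ with $\|\epsilon_j\|\le3\eta$. Take $x=(1-1/t_j)x_{j-1}+x^\sharp/t_j$. Convexity and $t_j(t_j-1)\le t_{j-1}^2$ give
$$E_j\le2\beta t_{j-1}^2\big(\Phi(x_{j-1})-\Phi(x^\sharp)\big)+\|u_{j-1}+t_j\epsilon_j\|^2\le\big(\sqrt{E_{j-1}}+3\eta t_j\big)^2.$$
Thus $\sqrt{E_j}\le R+2\eta j^2\le9R/8$. By strong convexity,
$$\|x_m-x^\sharp\|\le\frac{\sqrt{E_m}}{t_m\sqrt{\beta\nu}}\le\frac R{16},$$
and rounding adds at most $R/16$.

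Finally, $x_j-x^\sharp=(1-1/t_j)(x_{j-1}-x^\sharp)+u_j/t_j$, so $\|x_j-x^\sharp\|\le9R/8$ by induction. This gives $\|\tilde x_j-a\|\le3R$. ∎

### 6.3 The proof of Corollary 3.4

We use two published facts.

- By [12], $B(F)=\sum_iB(F_i)$. If $v^\star$ is the minimum-norm point of $B(F)$, then $\{j:v^\star_j<0\}$ minimizes $F$. Each coordinate of $v^\star$ has the form $(F(T')-F(T))/|T'\setminus T|$ for some sets $T\subsetneq T'$.
- By [10], for $y\in\prod_iB(F_i)$ and $v\in B(F)$, there is $y'\in\prod_iB(F_i)$ with $\sum_iy'_i=v$ and $\|y-y'\|\le\sqrt p\,\|\sum_iy_i-v\|_1$.

Take $A_i:=I/\sqrt r$, let $g_i$ be the support function of $B(F_i)$, and let $f:=\frac\mu2\|\cdot\|^2$ with $\mu:=1/(p\sqrt r)$. The dual problem minimizes $\|\sum_iy_i\|$ over $\prod_iB(F_i)$. Hence
$$\mathcal Y^\star=\Big\{y\in\prod_iB(F_i):\sum_iy_i=v^\star\Big\},\qquad x^\star=-pv^\star.$$
The second fact gives (3) with $\sigma=1$, so we may take $\kappa=31p\sqrt r$. Points of $B(F_i)$ have coordinates bounded by $2W$, so we may take $D=4p^{3/2}rW$.

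By the first fact, every nonzero coordinate of $x^\star$ has absolute value at least one. Apply Theorem 3.3 with $\varepsilon=1/(3D)$ and $M=\lceil\ln(1/\varepsilon)\rceil$. Then $\{j:x_j^M>1/2\}=\{j:v_j^\star<0\}$, which minimizes $F$. ∎
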